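# Online Restless Multi-Armed Bandits with Fairness Guarantees against Byzantine Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit (RMAB) with long-term fairness constraints, at most $B$ of $N$ arms are activated per round, and arm $n$ is owed a fraction $\eta_n$ of the rounds. This promise ignores the timing of activations, so it may be worth little to the arm. We show that it can be upgraded to a promise about reward that does not require the other arms to follow any model.

Our algorithm, Audit-UCRL, learns the dynamics online. Given spare capacity $\Delta=\tilde\Omega(\sqrt B)$, every arm that is an ergodic Markov decision process (MDP) earns what it would earn alone under its best policy of rate $\eta_n$, up to regret $\tilde O(\sqrt T+N^2/(B\Delta))$. This holds even if an adversary who sees the whole history controls all the other arms. With known dynamics, the $\sqrt T$ term disappears from the expected regret. Hence, when $B$ and $\Delta$ are proportional to $N$, the adversary causes only polylogarithmic damage over the entire horizon. For $B=\Theta(N)$, both the spare capacity and the term $N/\Delta$ are necessary up to logarithmic factors.

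## 1 Introduction

The RMAB model (Whittle 1988) describes a decision maker (DM) who shares a scarce resource among $N$ evolving arms, such as wireless clients or patients. Each arm is an MDP, and at most $B$ arms can be activated in a round. Maximizing total reward may starve some arms. Wang, Xiong, and Li (2024) therefore introduced RMAB-F, in which arm $n$ must be activated in a fraction $\eta_n$ of the rounds while the DM learns the dynamics.

However, a count of activations is a weak guarantee of service. An arm benefits from being activated in the right states, and whether capacity is free at those moments depends on every other arm. Those arms may be misspecified, correlated, or reporting false states. Since a Markov arm is predictable in the short run, they can claim the resource just when it is about to need it, without exceeding their own quotas. We therefore ask: *can each arm be guaranteed the reward it would earn if it owned its share outright, whatever the other arms do?*

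Existing methods do not answer this question. Learning algorithms for RMAB bound the total reward and assume that every arm follows its model. Mechanisms without money do protect individuals against collusion. However, the closest ones ask each agent to know its own model, and they guarantee a fraction of the stand-alone reward, with a further loss that grows like $\sqrt T$ (Csóka 2025). Controlled arms add a difficulty: a refusal changes an arm's future demand, so one overload can cause further overloads among well-behaved arms.

We answer the question positively with Audit-UCRL.

- **Learning.** Every well-behaved arm has sublinear regret against its own stand-alone optimum, for any number of adversarial arms. When $B,\Delta=\Theta(N)$, this regret is $\tilde O(\sqrt T)$ and depends only polylogarithmically on $N$. All arms, including the adversarial ones, meet their fairness constraints to the same order (Theorem 1).
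- **Isolation.** On every sample path, the budget is overloaded in only $\tilde O(N^2/\Delta^2)$ rounds. With known dynamics, each well-behaved arm has expected regret polylogarithmic in $T$ (Theorem 2).
- **Optimality.** For $B=\Theta(N)$, the trade-off between spare capacity and damage is tight up to logarithmic factors (Theorem 3).

To our knowledge, these are the first per-arm reward guarantees for online RMAB that tolerate adversarial arms.

## 2 Model and Problem Formulation

### 2.1 RMAB with Long-Term Fairness Constraints

There are $N\ge2$ arms, a state space of size $S$, an integer budget $1\le B\le N$, and a horizon $T\ge2$. In round $t$, each arm shows a state $s_n(t)$. The DM then chooses actions $a_n(t)\in\{0,1\}$ with $\sum_n a_n(t)\le B$. An activated arm shows a reward $r_n(t)\in[0,1]$, and a passive arm has reward $0$. Arm $n$ has a fairness floor $\eta_n\in[0,1]$.

### 2.2 Genuine and Faulty Arms

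Arm $n$ is **genuine** if it has a kernel $P_n$ and a mean reward function $\bar r_n$ such that:

- Given the history up to and including the actions of round $t$, the reward $r_n(t)$ has mean $\bar r_n(s_n(t),a_n(t))$.
- Given the history through round $t$ and the states shown by all other arms in round $t+1$, the state $s_n(t+1)$ has law $P_n(\cdot\mid s_n(t),a_n(t))$.

The set $\mathcal G$ of genuine arms is fixed and unknown. The other arms are **faulty** and may show anything. They may collude, know all the models, and observe the entire past, including the DM's past coin tosses. They cannot see a genuine arm's new state before showing their own.

For a stochastic matrix $K$, let $\operatorname{dob}(K)=\max_{s,s'}\|K(s,\cdot)-K(s',\cdot)\|_{TV}$. Let $P_{n,\pi}$ be the transition matrix of arm $n$ under a stationary randomized policy $\pi$.

**Assumption 1.** There are a known integer $\tau\ge1$ and a known $\mu>0$ such that, for every genuine arm $n$ and every $\pi$, we have $\operatorname{dob}(P_{n,\pi}^\tau)\le1/4$ and all entries of $P_{n,\pi}^\tau$ are at least $\mu$.

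An arm that is irreducible and aperiodic under every stationary policy satisfies these bounds for some $\tau$ and $\mu$. We assume neither indexability nor a global attractor. Put
$$J=\lceil\log_2T\rceil,\qquad L=\tau\lceil\log_2N\rceil+1 .$$

**Assumption 2.** $\sum_n\eta_n\le B-\Delta$, where $\Delta\ge9\sqrt{BJL}$.

Corollary 1 treats floors that leave no spare capacity.

### 2.3 Online Settings

An occupancy measure of a genuine arm is a distribution $\zeta$ on state-action pairs that satisfies $\sum_a\zeta(s',a)=\sum_{s,a}\zeta(s,a)P_n(s'\mid s,a)$ for all $s'$. Its rate is $\sum_s\zeta(s,1)$. The arm's **stand-alone value** is
$$g_n=\max\Big\{\sum_{s,a}\zeta(s,a)\bar r_n(s,a):\ \zeta\text{ has rate }\eta_n\Big\}.$$
This is the best long-run reward the arm could obtain with no competition, using exactly its share (Altman 1999). We measure
$$\mathrm{Reg}_n(T)=Tg_n-\sum_{t\le T}r_n(t),\qquad \mathrm{Vio}_n(t)=t\eta_n-\sum_{u\le t}a_n(u).$$

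For $b\ge\sum_{n\in\mathcal G}\eta_n$, let $V_{\mathcal G}(b)$ be the largest total reward of occupancy measures $(\zeta_n)_{n\in\mathcal G}$ whose rates are at least $\eta_n$ and sum to at most $b$. If all arms are genuine, $V_{\mathcal G}(B)$ is the standard linear programming (LP) upper bound on the reward of the optimal fair policy.

The notation $\tilde O$ hides factors polylogarithmic in $N,S,T$ and $1/\epsilon$, where $\epsilon\in(0,1)$ is the failure probability. In informal statements, $\tau,\mu,S$ are constants.

## 3 Audit-UCRL and Regret Analysis

### 3.1 The Audit-UCRL Algorithm

We use the following parameters and do not optimize constants:
$$\ell=\ln\frac{10N^2ST}{\epsilon},\qquad \iota=S+\ell,\qquad R=41S\iota J,\qquad H=\lceil\sqrt T\rceil,$$
$$T_0=2\tau\Big\lceil\frac{1600\tau^2\iota N}{\mu B}\Big\rceil,\qquad \Gamma=\frac{1152RL^2J^4N^2}{B\Delta},$$
$$D=T_0+50\Big(L\Gamma+(L+SJ)H+\tau\sqrt{S\iota JT}\Big).$$

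> **Algorithm 1: Audit-UCRL**
>
> 1. *Warm-up.* In each of the first $T_0$ rounds, activate a uniformly random set of $\min\{B,\lfloor N/2\rfloor\}$ arms.
> 2. Split the remaining rounds into episodes of length $H$. At the start of each episode, solve the extended LP (1).
> 3. In each round of an episode, observe the states, generate requests, and update the accounts.
> 4. If there are at most $B$ requests, activate the requesting arms. Otherwise activate a uniformly random set of $B$ of them and *refuse* the others.
> 5. Apply the rules for ending sessions and demoting arms.

**Optimistic planning.** Let $C_n(s,a)$ be the number of visits to $(s,a)$ before the episode. Let $\hat P_n$ and $\hat r_n$ be the empirical estimates. Set
$$\delta_n(s,a)=\sqrt{\iota/C_n(s,a)},\qquad \tilde r_n(s,1)=\min\{1,\hat r_n(s,1)+\delta_n(s,1)\},\qquad \tilde r_n(s,0)=0.$$
The variables are distributions $z_n(s,a,s')$ whose $s$-marginal equals their $s'$-marginal. With $z_n(s,a)=\sum_{s'}z_n(s,a,s')$, solve
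$$
\begin{aligned}
\max\quad&\sum_n\tilde g_n,\qquad\text{where }\tilde g_n=\sum_{s,a}z_n(s,a)\tilde r_n(s,a),\\
\text{s.t.}\quad&\sum_{s'}\big|z_n(s,a,s')-\hat P_n(s'\mid s,a)z_n(s,a)\big|\le2\delta_n(s,a)z_n(s,a),\\
&x_n:=\sum_sz_n(s,1)\ge\eta_n,\qquad \sum_nx_n\le B-\Delta .
\end{aligned}\tag{1}
$$
A demoted arm, defined below, has no variables and enters with $x_n=\eta_n$ and $\tilde g_n=0$. The program is feasible: use $\hat P_n$ and activate with probability $\eta_n$ in every state.

The solution defines a kernel $\tilde P_n(s'\mid s,a)=z_n(s,a,s')/z_n(s,a)$ and activation probabilities $\pi_n(s)=z_n(s,1)/\sum_az_n(s,a)$. Where a denominator vanishes, use $\hat P_n$ and $0$, respectively.

**Policy execution.** An arm operates in *sessions*, and a new session opens at the start of each episode. During a session, the arm has a configuration $\omega_n(u)=(s_n(u),y_n(u))$ with mode $y_n(u)\in\{-L,\dots,-1,0,1\}$. The arm is *waiting* if $y_n<0$ and *running* otherwise. It *requests* activation when $y_n=1$.

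A session starts in mode $-L$. In each later round, the mode is updated after the new state $s$ is seen:

- A mode below $-1$ increases by one.
- In mode $-1$, toss a coin with success probability $x_n/L$. On failure, stay in mode $-1$. On success, draw $y_n\sim\mathrm{Ber}(\pi_n(s))$.
- In mode $0$ or $1$, draw $y_n\sim\mathrm{Ber}(\pi_n(s))$.

A refusal ends the session, and a new session opens in the next round. A session also ends with its episode. Finally, once the visits to some pair $(s,a)$ within the episode reach $C_n(s,a)$, the session ends and the arm is *idle* until the next episode. An idle arm has no session and makes no requests.

**Forecasts.** Let $\tilde Q_n$ be the transition matrix of the configuration when states move by $\tilde P_n$ and all requests are granted. Define
$$f_{n,k}(\omega)=\tilde Q_n^k(\omega,\{y=1\}),\qquad k=0,\dots,L.$$
For each *target* round $t\le T$ and each $u\in\{t-L,\dots,t\}$, we define a forecast $p_n(t,u)$ of arm $n$'s request in round $t$.

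- If the arm is not in a session in round $t-L$, then $p_n(t,\cdot)\equiv0$.
- Otherwise, $p_n(t,u)=f_{n,t-u}(\omega_n(u))$ for as long as that session lasts. Afterwards, the forecast stays at its last value.

The *revisions* for target $t$ are
$$\xi_{t,u,n}=p_n(t,u)-p_n(t,u-1),\qquad t-L<u\le t.$$
We order them by $u$, and then by $n$.

**Auditing.** We run a separate audit for each scale
$$E\in\mathcal E=\{2^i\Delta/2:\ i=0,1,2,\dots\}\cap(0,N],$$
with parameters
$$\lambda=2J/E,\qquad \theta=6NR(LJ\lambda)^2 .$$

Each target $t$ has a capital $M$. It starts at $2^{-J}$ and is multiplied by $1+\lambda\xi_{t,u,n}$ at each revision. Let $M$ and $\bar M$ denote the capital and its running maximum just before a revision. The *stake* on that revision is
$$\sigma_{t,u,n}=\lambda M\cdot\#\{j\in\{0,\dots,J\}:\ \bar M<2^{-j}\}.\tag{2}$$
Arm $n$ has an *account* $Z_n$, initially zero, to which $\sum_t\sigma_{t,u,n}\xi_{t,u,n}$ is added in round $u$. Thus an arm is charged for raising the forecast demand of a round that already looks congested.

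**Demotion.** An arm is permanently demoted if any of the following occurs:

- (a) After the warm-up, some count is below $256\tau^2\iota$.
- (b) Its plan has $\operatorname{dob}(\tilde P_{n,\pi_n}^\tau)>1/2$. This is checked before the episode's first session opens.
- (c) At the end of a round, $Z_n>\theta$ at some scale.
- (d) At the end of a round $t$, $\mathrm{Vio}_n(t)>D$.

Demotion ends the current session, and the arm has no further sessions. It makes no request for $L$ rounds. After that, it makes a *blind* request with probability $\eta_n$ in each round.

Blind requests are drawn by systematic sampling. Lay intervals of lengths $\eta_n$ end to end, and select those that meet $U+\mathbb Z$, with $U$ uniform on $[0,1)$. The number selected exceeds the sum of their floors by at most one.

The algorithm solves one LP of size $O(NS^2)$ per episode. Once the functions $f_{n,k}$ are tabulated, each round takes $\tilde O(\tau N)$ arithmetic operations.

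**Remark 1.** Program (1) is the extended LP of Wang, Xiong, and Li (2024), with total variation confidence sets and a reduced budget. Their execution rule, which activates the $B$ arms with the largest $\pi_n(s_n)$, cannot be used here. With two one-state arms, $B=1$ and floors $(0.4,0.6)$, it never activates the first arm. We do not rely on their regret theorem.

### 3.2 Regret Analysis of Audit-UCRL

**Theorem 1 (unknown dynamics).** Under Assumptions 1 and 2, Audit-UCRL never exceeds the budget. For every $\mathcal G$ and every behavior of the faulty arms, the following hold together with probability at least $1-\epsilon$.

1. Every genuine arm has $\mathrm{Reg}_n(T)\le D$.
2. Every arm, genuine or faulty, has $\mathrm{Vio}_n(t)\le2D$ for all $t\le T$.
3. If there are $F$ faulty arms and $B-\Delta-F\ge\sum_{n\in\mathcal G}\eta_n$, the genuine arms earn at least $T\,V_{\mathcal G}(B-\Delta-F)-|\mathcal G|D$ in total.

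Here
$$D=\tilde O\Big(\tau S\sqrt T+\frac{\tau^3S^2N^2}{B\Delta}+\frac{\tau^3SN}{\mu B}\Big).$$

The $\sqrt T$ term comes from learning and from random fluctuations. The next theorem isolates the cost of the adversary.

Suppose the DM is given a model for each arm, correct for genuine arms and arbitrary for faulty ones. In this case, use the given models with $\delta_n=0$, a single episode, no warm-up and no idling. Apply only demotion rules (b) and (c), and set $\epsilon=1/T$ and $R=\ell$.

**Theorem 2 (known dynamics).** Under Assumptions 1 and 2, for every behavior of the faulty arms, each genuine arm satisfies
$$\max\{\mathbb E\,\mathrm{Reg}_n(T),\ \mathbb E\,\mathrm{Vio}_n(T)\}\le8L(\Gamma+1)+1=\tilde O\Big(\frac{\tau^3N^2}{B\Delta}\Big).$$

**Corollary 1 (no spare capacity).** Replace Assumption 2 by $\sum_n\eta_n\le B$. Choose $\Delta\in[9\sqrt{BJL},B]$ and run the algorithm with floors $(1-\Delta/B)\eta_n$. The per-arm bounds of both theorems then hold for the original floors, with an additional term $\eta_n\Delta T/B$.

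If all arms are genuine, the total regret against the optimal fair policy is at most $ND+\Delta T$ with probability at least $1-\epsilon$.

**Theorem 3 (lower bounds).** Let $N$ be even, $T\ge16$, $\eta_n=1/2$, and $B=N/2+\Delta_0$ with $0\le\Delta_0\le N/8$. Let a genuine arm have independent uniform states in $\{0,1\}$ and reward $s\cdot a$. The following hold for every algorithm, even one that knows this model.

1. For some arm $n$ and some behavior of the others, arm $n$ is genuine and
$$\mathbb E\,\mathrm{Reg}_n(T)\ge\frac{\min\{N/(2\Delta_0),\sqrt T\}}{800e\ln T}.$$
2. If $\Delta_0\le\sqrt N/8$ and all arms are genuine, some arm has $\mathbb E\,\mathrm{Reg}_n(T)\ge T/(20\sqrt N)$.

Together, these results determine the minimax per-arm regret on these instances when the dynamics are known:

| Spare capacity | Minimax per-arm regret |
|---|---|
| $\Delta_0\ge9\sqrt{BJL}$ | $\tilde\Theta(\min\{N/\Delta_0,\sqrt T\})$ |
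| $\Delta_0\le\sqrt N/8$ | $\tilde\Theta(\sqrt T+T/\sqrt N)$ |

The upper bounds use Theorem 2 with $\Delta=\Delta_0$, or Corollary 1 with $\Delta=\max\{9\sqrt{BJL},N/\sqrt T\}$. If the latter exceeds $B$, then $N=\tilde O(1)$ and the trivial bound $T$ suffices.

**Remark 2.** The timing restriction on faulty arms is necessary. Without it, they could all copy the genuine arm's current state in the instance of Theorem 3. The DM would see the same process whichever arm is genuine, so some arm would get at most a fraction $B/N$ of its stand-alone value.

### 3.3 Proof Sketch of Theorem 1

The proof has four lemmas, proved in Appendix B. The first is deterministic and uses no assumption on the arms. Let $\mathrm{ex}(t)$ be the number of refusals in round $t$.

**Lemma 1 (few overloads).** On every sample path,
$$\sum_t\mathrm{ex}(t)\le B\Gamma,\qquad \#\{t:\mathrm{ex}(t)>0\}\le\frac{576RL^2J^4N^2}{\Delta^2}.$$
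Moreover, for every scale and arm, $\sum_u\big(\sum_t\sigma_{t,u,n}\big)^2\le\theta^2/R$.

An overload forces a capital to grow by a factor of at least $T$, and the gain is charged to accounts that are capped. The danger is that the adversary raises the stakes, exposes a genuine arm to noise, and then recovers its own charge by lowering its demand. Rule (2) prevents this by locking in part of the highest capital reached. High stakes therefore always cost the arms as a group.

Write $\delta_{n,u}$ for the radius in force at the pair that arm $n$ visits in round $u$.

**Lemma 2 (estimation).** For each arm, $\sum_u\delta_{n,u}^2\le8S\iota J$, where the sum runs over its session rounds. Each arm is idle in at most $2SJH$ rounds.

With probability at least $1-\epsilon/5$, every genuine arm satisfies
$$\|\hat P_n(\cdot\mid s,a)-P_n(\cdot\mid s,a)\|_{TV}\le\delta_n(s,a),\qquad|\hat r_n(s,a)-\bar r_n(s,a)|\le\delta_n(s,a)$$
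for all pairs and episodes, and triggers neither (a) nor (b).

Call this event $\Omega_0$. A genuine arm's account is a martingale plus a drift due to estimation error. The last bound of Lemma 1 controls both.

**Lemma 3 (no false accusation).** The probability that $\Omega_0$ holds and some genuine arm triggers (c) is at most $\epsilon/10$.

Finally, each refusal is cheap. The arm waits about $L/x_n$ rounds but loses at most $x_n$ in each.

**Lemma 4 (cost of sessions).** Let $(\phi,\bar\phi)$ be either $(a,x_n)$ or $(\tilde r_n(s,a),\tilde g_n)$, taken from the plan in force. Let $\nu_n$ be the total number of sessions of arm $n$. Outside an event of probability $3Ne^{-\ell}$, on $\Omega_0$, every genuine arm satisfies, for all $t$,
$$\sum_{\text{session rounds }u\le t}\big(\bar\phi-\phi(s_n(u),a_n(u))\big)\le9L\nu_n+2L\ell+41\tau\sqrt{S\iota JT}.$$

## Appendix A. Related Work

**Offline and online RMAB.** For fully heterogeneous arms, Zhang, Hong, and Wang (2025) and Narasimha and Gast (2025) obtain an optimality gap of $O(1/\sqrt N)$, averaged over the arms. Wu et al. (2026) obtain this order from a generative model. Fairness and individual constraints are studied by Li and Varakantham (2022), Herlihy et al. (2023), Wang, Xiong, and Li (2024), and Zamir and Hou (2026). These works assume that every arm follows the model. Our optimism and count-doubling arguments come from Jaksch, Ortner, and Auer (2010).

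**Robust allocation without money.** The value $g_n$ is the analogue, for controlled arms, of the *ideal utility* of Gorokh, Banerjee, and Iyer (2021). Fikioris, Banerjee, and Tardos (2025) study Markov values. They show that dynamic max-min fairness guarantees a fraction of ideal utility that degrades with temporal correlation. Escobar and Toikka (2013) secure payoffs for known Markov types by testing reports.

The closest work is the guaranteed utility mechanism of Csóka et al. (2024) and its prior-free version (Csóka 2025). That framework allows controlled types, with each player reporting its own model. Its transfer-free form keeps an account for each ordered pair of players, excludes a player whose account crosses a threshold, and has a loss of order $\sqrt T\ln T$ in repeated allocation. Lin et al. (2026) use pairwise externality compensation to guarantee a fraction of ideal utility to agents with queues.

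Those results cover a single item with no spare capacity, whereas our upper bounds need $B\ge81JL$. In that range, spare capacity lets us obtain the full stand-alone value. We also handle models that nobody knows in advance, and reduce the adversary's damage to a polylogarithm of $T$.

**Techniques.** Charging an agent for the change that its report causes in a forecast follows Athey and Segal (2013) and Csóka et al. (2024). Accusation by accumulated scores, with a bound quadratic in the number of colluders, follows fingerprinting codes (Tardos 2008; Steinke and Ullman 2015). Locking in the maximum of a betting process through stopped copies is taken from Dawid et al. (2011). Random back-off after contention is classical (Metcalfe and Boggs 1976). Our contribution is to combine these ideas so that the cap on the accounts also bounds their variance, and so that refusals cannot raise the forecast demand.

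## Appendix B. Proof of Theorem 1

We use two standard consequences of Ville's maximal inequality.

- **(H)** Suppose martingale differences lie in predictable intervals of lengths $c_u$, with $\sum_uc_u^2\le V$ surely. With probability at least $1-e^{-\ell}$, all their partial sums are at most $\sqrt{V\ell/2}$.
- **(C)** Let $X_u$ be adapted indicators with conditional means $q_u$. Each of the bounds $\sum X_u\le2\sum q_u+\ell$ and $\sum q_u\le2(\sum X_u+\ell)$ holds at all times with probability at least $1-e^{-\ell}$.

We also record a consequence of rule (b). The state marginal of $z_n$ is stationary for $\tilde P_{n,\pi_n}$. Hence, for every plan used in a session, every running configuration $\omega$, and either choice of $(\phi,\bar\phi)$ in Lemma 4,
$$|\tilde Q_n^k\phi(\omega)-\bar\phi|\le2^{-\lfloor(k-1)/\tau\rfloor},\qquad k\ge1.\tag{3}$$

### B.1 Proof of Lemma 1

*Step 1: overloads require large revisions.* For a running configuration, (3) gives $f_{n,L}\le x_n+1/N$. From a waiting configuration, a request within $L$ rounds needs a success in at most $L$ tosses. Hence $f_{n,L}\le x_n$ in that case.

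An arm that is eligible for a blind request in round $t$ has no session in round $t-L$. Every plan satisfies $x_n\ge\eta_n$ and $\sum_nx_n\le B-\Delta$. Therefore
$$\sum_np_n(t,t-L)+\#\{\text{blind requests in round }t\}\le B-\Delta+2.\tag{4}$$
If no plan is in force in round $t-L$, all these forecasts vanish and (4) follows from Assumption 2.

A session makes no request in its first $L$ rounds. So a session that requests in round $t$ contains round $t-L$, and then $p_n(t,t)=1$.

Put $W_t=\sum_{u,n}\xi_{t,u,n}$, so that $W_t\le N$. Assumption 2 gives $\Delta\le B$, and hence $\Delta\ge81JL\ge4$. It follows that
$$\mathrm{ex}(t)\le(W_t-\Delta/2)^+.\tag{5}$$

*Step 2: large revisions make the capital grow.* Fix a scale $E$. Since $E\ge\Delta/2$ and $\Delta\le B$,
$$\frac{E^2}{B+E}\ge\frac{\Delta^2}{6B}\ge12JL.\tag{6}$$
In particular, $\lambda\le1/6$, so all capitals are positive. Let $m_t$ be the minimum of $1$ and the highest capital reached by target $t$. We claim that $W_t\ge E$ implies $m_t=1$.

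Consider the revisions up to and including the first one at which their partial sum reaches $E$. Before that revision, the total forecast is at most $B+E$, by (4). Forecasts are nonnegative, so the negative revisions of any one round have total size at most $B+E$. There are at most $L$ rounds, and the final partial sum is at most $E+1$. Thus
$$\sum\xi^2\le\sum|\xi|\le E+1+2L(B+E)\le3L(B+E).$$
Now use (6) and the inequality $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. At that revision,
$$\ln(2^JM)\ge\lambda E-3\lambda^2L(B+E)\ge J.$$
Hence $M\ge1$, which proves the claim.

*Step 3: the accounts pay for the growth.* For $j=0,\dots,J$, let $M_t^{(j)}$ be the capital stopped when it first reaches $2^{-j}$. If it never does, let $M_t^{(j)}$ be its final value. By (2) and telescoping,
$$\sum_{u,n}\sigma_{t,u,n}\xi_{t,u,n}=\sum_{j=0}^J\big(M_t^{(j)}-2^{-J}\big)\ge\frac{m_t}2-(J+1)2^{-J}.\tag{7}$$
The inequality holds because the highest level reached is at least $m_t/2$ and all stopped values are positive.

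The index $j=J$ is never counted in (2), and a nonzero stake requires $\bar M<1$. Hence
$$0\le\sigma_{t,u,n}\le\lambda Jm_t.\tag{8}$$

Each round revises at most $L$ targets, so an account changes by at most $LJ\lambda$ per round. It stops changing after demotion. Therefore $Z_n\le\theta+LJ\lambda$ at all times.

Since $N\lambda\ge2J$ and $R\ge1$, we have $\theta\ge LJ\lambda$ and $N\theta\ge J+1$. Summing (7) over $t\le T\le2^J$ gives
$$\sum_tm_t\le2(J+1)+2N(\theta+LJ\lambda)\le6N\theta=\frac{144RL^2J^4N^2}{E^2}.\tag{9}$$

*Step 4: conclusion.* By Step 2, the right side of (9) bounds $\#\{t:W_t\ge E\}$. Taking $E=\Delta/2$ and using (5) gives the bound on the number of overloaded rounds.

If $\mathrm{ex}(t)>0$, the largest scale $E\le W_t$ satisfies $\mathrm{ex}(t)\le W_t<2E$. Since $\sum_{E\in\mathcal E}1/E\le4/\Delta$,
$$\sum_t\mathrm{ex}(t)\le\sum_{E\in\mathcal E}2E\cdot\frac{144RL^2J^4N^2}{E^2}\le B\Gamma.$$

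Finally, each round has at most $L$ targets, and each target has $L$ rounds. The Cauchy–Schwarz inequality, (8), (9) and $m_t\le1$ give
$$\sum_u\Big(\sum_t\sigma_{t,u,n}\Big)^2\le(LJ\lambda)^2\sum_tm_t^2\le6N\theta(LJ\lambda)^2=\frac{\theta^2}R.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

If a session round is the $i$-th visit to $(s,a)$, the idling rule gives $i\le2C_n(s,a)$. Thus $\delta_{n,u}^2\le2\iota/i$. Summing over the $2S$ pairs gives at most $4S\iota(1+\ln T)\le8S\iota J$.

Each idle period follows the doubling of a count and lasts at most $H$ rounds. Each count can double at most $J$ times. This gives the bound $2SJH$.

For the confidence bounds, apply (H), with $2\iota$ in place of $\ell$, to the first $i$ visits of a genuine arm to a pair. Do so for the indicator of each of the $2^S$ sets of next states, and for both signs of the reward error. A union bound over arms, pairs and $i\le T$ gives failure probability at most
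$$2NST(2^S+2)e^{-2\iota}\le\epsilon/10.$$

During the warm-up, a genuine arm follows a stationary policy that gives each action probability at least $B/(3N)$. Given the history through round $2\tau(i-1)$, the arm visits any fixed pair in round $2\tau i$ with probability at least $\mu B/(3N)$, by Assumption 1. By (C), every count is then at least
$$1600\tau^2\iota/6-\ell\ge256\tau^2\iota,$$
except with probability $2NSe^{-\ell}\le\epsilon/10$. So (a) is not triggered, and all radii are at most $1/(16\tau)$.

On these events, corresponding rows of $\tilde P_n$ and $P_n$ are within $1/(8\tau)$ in total variation. The rows of $\tilde P_{n,\pi_n}^\tau$ and $P_{n,\pi_n}^\tau$ are therefore within $1/8$. Hence $\operatorname{dob}(\tilde P_{n,\pi_n}^\tau)\le1/4+2/8=1/2$, and (b) is not triggered. $\blacksquare$

### B.3 Proof of Lemma 3

Fix a genuine arm $n$ and a scale. Let $\mathcal H_u$ consist of the history through round $u-1$ and the states and modes of all other arms in round $u$. The stakes $\sigma_{t,u,n}$ are $\mathcal H_u$-measurable, since they depend only on earlier revisions.

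Call a target $t\in[u,\min\{u+L-1,T\}]$ *live* if one session of arm $n$ contains both $t-L$ and $u$. This is decided by the end of round $u-1$. Only live targets have nonzero revisions from arm $n$ in round $u$. Put
$$\psi_u=\sum_{t\text{ live}}\sigma_{t,u,n}f_{n,t-u},\qquad c_u=\sum_{t\text{ live}}\sigma_{t,u,n}.$$
The function $\psi_u$ takes values in $[0,c_u]$. Lemma 1 gives $\sum_uc_u^2\le\theta^2/R$ surely.

Since $f_{n,k+1}=\tilde Q_nf_{n,k}$, the account's increment in a round with a live target is
$$\psi_u(\omega_n(u))-\tilde Q_n\psi_u(\omega_n(u-1)).$$
The session continued, so the arm was not refused in round $u-1$. Given $\mathcal H_u$, its configuration therefore moves as under $\tilde Q_n$, with $P_n$ in place of $\tilde P_n$. On $\Omega_0$, the conditional mean of the increment is at most $2\delta_{n,u-1}c_u$.

By Cauchy–Schwarz and Lemma 2, all partial sums of these means are at most $\theta\sqrt{32S\iota J/R}$. By (H), all partial sums of the centered increments are at most $\theta\sqrt{\ell/(2R)}$, except with probability $e^{-\ell}$. Thus, at all times,
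$$Z_n\le\theta\,\frac{\sqrt{32}+\sqrt{1/2}}{\sqrt{41}}<\theta.$$
There are at most $N$ arms and $N$ scales, and $N^2e^{-\ell}\le\epsilon/10$. $\blacksquare$

### B.4 Proof of Lemma 4

In both cases $0\le\bar\phi\le x_n$, because $\tilde r_n(s,a)\le a$.

*Waiting rounds.* The first $L$ rounds of a session lose at most $L$ in total. Every later waiting round results from a toss with success probability $q=x_n/L$, and it loses at most $x_n=Lq$. Each session contains at most one successful toss. By (C), these rounds lose at most $2L(\nu_n+\ell)$ in total.

*Running rounds.* On running configurations, define
$$h=\sum_{k\ge0}(\tilde Q_n^k\phi-\bar\phi).$$
By (3), $|h|\le1+2\tau\le3\tau$. Also $\bar\phi-\phi=\tilde Q_nh-h$.

Let $[v,w]$ be the running part of a session, truncated at time $t$. Then
$$
\begin{aligned}
\sum_{u=v}^w\big(\bar\phi-\phi(\omega_n(u))\big)
={}&\sum_{u=v}^{w-1}\big(\tilde Q_nh(\omega_n(u))-h(\omega_n(u+1))\big)\\
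&+\tilde Q_nh(\omega_n(w))-h(\omega_n(v)).
\end{aligned}\tag{10}
$$
The last two terms contribute at most $6\tau$. The action equals the mode except possibly in round $w$, where a refusal loses at most one more unit.

Whether a term appears in the sum on the right of (10) is known at the end of round $u$. On $\Omega_0$, its conditional mean is at most $12\tau\delta_{n,u}$. By (H), the centered terms of all sessions sum to at most $5\tau\sqrt{T\ell}$ at all times. Lemma 2 and Cauchy–Schwarz give
$$\sum_{\text{session rounds}}\delta_{n,u}\le3\sqrt{S\iota JT}.\tag{11}$$

Adding these contributions, and using $6\tau+1\le6L$, proves the bound. For each arm, we used (C) once and (H) twice. $\blacksquare$

### B.5 Total Reward Regret and Fairness Violation

Given the requests of round $t$, any particular arm is refused with probability at most $\mathrm{ex}(t)/B$. By Lemma 1 and (C), it is refused at most $2\Gamma+\ell\le3\Gamma$ times. There are at most $H$ episodes, so $\nu_n\le H+3\Gamma$.

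For each arm, we also apply (H) to the shortfall of its blind requests from their means. For each genuine arm, we apply it to the shortfall of its session rewards from their means. Each shortfall is at most $\sqrt{T\ell}$.

Including Lemmas 2–4, the total failure probability is at most $3\epsilon/10+6Ne^{-\ell}\le\epsilon$. We work on the complement of these failures.

*No genuine arm is demoted.* Lemmas 2 and 3 exclude rules (a)–(c). Up to an arm's demotion, each of its rounds is a warm-up round, an idle round or a session round. Since $x_n\ge\eta_n$, Lemma 4 gives, throughout that time,
$$\mathrm{Vio}_n(t)\le T_0+2SJH+9LH+29L\Gamma+41\tau\sqrt{S\iota JT}\le D.$$
So (d) is not triggered either.

*Fairness.* By rule (d), any arm has violation at most $D+1$ up to its demotion. Afterwards, its violation grows by at most $L+\sqrt{T\ell}+3\Gamma\le D-1$. This proves part 2.

*Reward.* On $\Omega_0$, we have $\bar r_n\le\tilde r_n\le\bar r_n+2\delta_n$. Let $\tilde g_n(t)$ be the planned value in force in round $t$. Lemma 4, (11), and the bounds on idle rounds and reward noise give, for every genuine arm,
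$$\sum_{t>T_0}\big(\tilde g_n(t)-r_n(t)\big)\le2SJH+9LH+29L\Gamma+48\tau\sqrt{S\iota JT}\le D-T_0.\tag{12}$$

Let $\zeta$ attain $g_n$. In the optimal solution of (1), replace arm $n$'s variables by $\zeta(s,a)P_n(s'\mid s,a)$. The result is feasible, because $P_n$ lies in the confidence set and $\eta_n\le x_n$. Optimality therefore gives $\tilde g_n(t)\ge g_n$. Together with (12), this proves part 1.

For part 3, replace the variables of all genuine arms by a solution attaining $V_{\mathcal G}(B-\Delta-F)$. The faulty arms have total rate at most $F$, so this is feasible. Hence $\sum_{n\in\mathcal G}\tilde g_n(t)\ge V_{\mathcal G}(B-\Delta-F)$. Sum (12) over $\mathcal G$, and add at most $|\mathcal G|T_0$ for the warm-up. $\blacksquare$

## Appendix C. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Lemma 1 holds for any $R\ge1$. For a genuine arm, $\tilde P_n=P_n$, so the arm passes (b) and its accounts have no drift. The proof of Lemma 3 bounds each account by $\theta\sqrt{\ell/(2R)}<\theta$. The arm is therefore demoted with probability at most $1/T$, and the rounds after demotion cost at most one in expectation.

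Now take expectations in the proof of Lemma 4. The sum on the right of (10), over all sessions, has mean zero. The expected sum of the toss probabilities equals the expected number of successes, which is at most $\mathbb E\nu_n$. So the expected loss over all sessions is at most
$$(2L+6\tau+1)\,\mathbb E\nu_n\le8L\,\mathbb E\nu_n .$$
Lemma 1 and the uniform choice of refusals give $\mathbb E\nu_n\le1+\Gamma$. As in Appendix B.5, $\tilde g_n\ge g_n$ and $x_n\ge\eta_n$, which completes the proof. $\blacksquare$

**Corollary 1.** The scaled floors satisfy Assumption 2. Mix any occupancy measure with the all-passive one, giving the latter weight $\Delta/B$. This multiplies both its rate and its reward by $1-\Delta/B$.

The stand-alone value thus falls by at most $g_n\Delta/B\le\eta_n\Delta/B$. If all arms are genuine, the same mixture shows that the LP value with scaled floors and budget $B-\Delta$ is at least
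$$(1-\Delta/B)V_{\mathcal G}(B)\ge V_{\mathcal G}(B)-\Delta.$$
The claims now follow from Theorems 1 and 2. $\blacksquare$

## Appendix D. Proof of Theorem 3

Here $g_n=1/2$. So a genuine arm's expected regret equals the expected number of rounds in which it shows state $1$ and is not activated.

**Part 1.** Put
$$\gamma=\max\{2\Delta_0/N,\ T^{-1/2}\}\le\tfrac14,\qquad k=\max\Big\{1,\Big\lfloor\frac1{100\gamma^2\ln T}\Big\rfloor\Big\}\le T.$$
Let $\mathbb Q$ be the law of the process in which all arms show independent $\mathrm{Ber}(1/2+\gamma)$ states and rewards $s\cdot a$. Let $U_n$ count the rounds among the first $k$ in which arm $n$ shows $1$ and is not activated. The budget constraint gives
$$\sum_n\mathbb E_{\mathbb Q}U_n\ge k(\gamma N-\Delta_0)\ge k\gamma N/2.$$
Fix an arm $n$ with $\mathbb E_{\mathbb Q}U_n\ge k\gamma/2$. Let $\mathbb P$ be the law when this arm is genuine and the others behave as under $\mathbb Q$.

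Let $X=\ln(d\mathbb Q/d\mathbb P)$ on the first $k$ rounds. It is a sum of $k$ independent terms with values $\ln(1\pm2\gamma)$. Under $\mathbb Q$, each term has mean at most $4\gamma^2$ and range at most $5\gamma$.

If $k=1$, then $X\le1$ surely. Otherwise $4k\gamma^2\le1/2$, and Hoeffding's inequality gives
$$\mathbb Q(X>1)\le\exp\Big(-\frac1{50k\gamma^2}\Big)\le T^{-2}\le\frac\gamma4.$$
Since $U_n\le k$ and $k\ge1/(200\gamma^2\ln T)$, we conclude that
$$\mathbb E_{\mathbb P}U_n=\mathbb E_{\mathbb Q}\big[U_ne^{-X}\big]\ge\frac1e\Big(\frac{k\gamma}2-\frac{k\gamma}4\Big)\ge\frac1{800e\,\gamma\ln T}.$$

**Part 2.** In each round, the number of arms in state $1$ is $Y\sim\mathrm{Bin}(N,1/2)$. Khintchine's inequality gives $\mathbb E|2Y-N|\ge\sqrt{N/2}$. By symmetry,
$$\mathbb E(Y-B)^+\ge\frac{\sqrt N}{4\sqrt2}-\Delta_0\ge\frac{\sqrt N}{20}.$$
At least $(Y-B)^+$ arms in state $1$ are left passive. Summing over rounds and averaging over arms proves the claim. $\blacksquare$
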